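# Functional nonlinear regression with derivatives: exact minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression of a real response on $\int_0^1F(t,X(t),\dots,X^{(k)}(t))\,dt$, where $F$ is unknown. The curves are fully observed. Each is the sum of a nondegenerate Gaussian process of prescribed regularity and an independent process with an exponential moment. When the Cameron–Martin space of the Gaussian part contains the polynomials, we show that models of this form can dispense with the last derivative exactly when $F$ is affine in it. We then bound the mean square prediction error for every order $k$ and every Hölder–Zygmund smoothness $s>0$ of $F$. The bound is the exact minimax order if the noise is Gaussian and the second process lies in the Cameron–Martin space with positive probability. Its exponent has $k$ or $k+1$ phase transitions in $s$, and each costs exactly one logarithm. Given an upper bound on $k$, one predictor attains the rate without knowing $k$, $s$ or the law of the curves.

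## 1 Introduction

Functional Data Analysis deals with samples whose elements are curves; see the monographs of Ramsay and Silverman (2005) and Ferraty and Vieu (2006). A curve, unlike a vector, can be differentiated, and in fields such as spectrometry derivatives often predict better than the raw data. Mas and Pumo (2009) proposed to write the derivative into the regression model itself. After renaming the parameters, their model reads

$$y_i=\int_0^1\big(\phi(t)X_i(t)+\psi(t)X_i'(t)\big)\,dt+\varepsilon_i. \tag{1}$$

Their aim was to improve prediction. They stressed the difficulty that $X'$ is entirely determined by $X$, and they left the optimality of their rate open.

In a linear model the possible gain is limited, because integration by parts removes the derivative up to two boundary terms. Hooker and Shang (2022) build tests on this identity, and also report evidence that a derivative acts nonlinearly in spectrometric data. At the other extreme, fully nonparametric methods based on derivatives are consistent (Rossi and Villa-Vialaneix (2011)), but rates for infinite-dimensional inputs are typically slower than every power of $n$ (Mas (2012)).

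This article takes up the questions of Mas and Pumo in the model

$$y_i=\int_0^1F\big(t,X_i(t),X_i'(t),\dots,X_i^{(k)}(t)\big)\,dt+\varepsilon_i. \tag{2}$$

Besides (1), it covers responses driven by the length, the energy or the bending of a curve. For $k=0$ it is the continuously additive model of Müller, Wu and Yao (2013) and McLean et al. (2014). The closest earlier result known to us is that of Wang and Ruppert (2015), for $k=0$. They express the minimax rate through the eigenvalues of an operator which combines a reproducing kernel with the law of $X$. The decay of these eigenvalues is an assumption in their theorems, and their upper bound also needs a fourth moment condition.

We determine the rate explicitly, for every $k$. Let $F$ have smoothness $s$, and let the $k$-th derivative of the Gaussian part of $X$ have regularity $H\in(0,1]$, in the sense of assumptions A1–A3 below. Set

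$$D(u)=\min(u,1)+\sum_{j=0}^k\min(u,j+H),\qquad a=\min_{u>0}\frac{1+2su}{1+2su+D(u)}. \tag{3}$$

The prediction error is $O(n^{-a})$, or $O(n^{-a}\log n)$ when the minimizer is not unique. Both orders are optimal for Gaussian curves and noise, and also for a large class of non-Gaussian curves. The numbers $j+H$ measure the dependence between a curve and its derivatives, and they produce a cascade of phase transitions. We also characterize the functions $F$ for which the last derivative is needed.

The next section collects the mathematical material. We then introduce the model, discuss identifiability and define the predictors. The main results are followed by a worked example, and the last section contains the proofs.

## 2 About jets and Gaussian measures

**Jets:** Fix an integer $k\ge0$. Points of $\mathbb R^{k+1}$ are written $z=(z_0,\dots,z_k)$, and $|\cdot|$ is the maximum norm. For $x\in C^k=C^k[0,1]$ put

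$$J_tx=(x(t),\dots,x^{(k)}(t)),\qquad \|x\|=\sup_t|J_tx|,\qquad m_F(x)=\int_0^1F(t,J_tx)\,dt.$$

The Taylor shift is defined by $(E_hz)_j=\sum_{i=j}^k z_ih^{i-j}/(i-j)!$. It has determinant 1 and inverse $E_{-h}$, and $|E_hz|\le e|z|$ for $|h|\le1$.

**Hölder–Zygmund spaces:** For $s>0$ and $f$ continuous on $\mathbb R^{k+2}$ let

$$\|f\|_s=\|f\|_\infty+\sup_{h\ne0}|h|^{-s}\|\Delta_h^{\lfloor s\rfloor+1}f\|_\infty,\qquad \Delta_hf=f(\cdot+h)-f.$$

When $s$ is not an integer this is equivalent to the Hölder norm. We write $\mathcal F_k(s,q,R)$ for the class of functions

$$F(t,z)=(1+z_0^2+\dots+z_k^2)^q f(t,z),\qquad \|f\|_s\le R.$$

The weight allows polynomial growth, as in (1).

**The Cameron–Martin space:** Let $G$ be a centered Gaussian element of $C^k$, with Cameron–Martin space $\mathcal H$ (Bogachev (1998), Chapter 2). For every continuous linear form $\ell$ and every nonzero $g\in\mathcal H$,

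$$\operatorname{Var}\ell(G)\ge \ell(g)^2/\|g\|_{\mathcal H}^2. \tag{4}$$

There is a linear isometry $g\mapsto\tilde g$ from $\mathcal H$ to a space of centered Gaussian variables, containing every $\ell(G)$, such that

$$\mathbb E\,\Phi(G+g)=\mathbb E\big[\Phi(G)\exp(\tilde g-\|g\|_{\mathcal H}^2/2)\big] \tag{5}$$

whenever $\Phi(G)$ is nonnegative or square integrable.

## 3 The model

We observe $n$ independent copies of $(X,y)$, where

$$y=m_F(X)+\varepsilon,\qquad \mathbb E(\varepsilon|X)=0,\qquad \mathbb E(\varepsilon^2|X)\le\sigma^2.$$

Given a new curve $X_{n+1}$, the target is $y^*_{n+1}=m_F(X_{n+1})$. There are two questions:

- When does the last derivative contribute something that the lower ones cannot?
- How well can $y_{n+1}^*$ be predicted?

The assumptions on the curves involve a number $H\in(0,1]$.

**A1:** $X=G+Z$, where $G$ and $Z$ are independent random elements of $C^k$, $G$ is centered Gaussian, and $\mathbb Ee^{c\|Z\|}<\infty$ for some $c>0$.

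**A2:** $\mathbb E\big(G^{(k)}(t)-G^{(k)}(t')\big)^2\le C|t-t'|^{2H}$.

**A3:** If $H<1$, $\mathcal H$ contains the $L^2$ Sobolev space of order $k+H+1/2$ on $[0,1]$. If $H=1$, $\mathcal H$ contains the polynomials of degree at most $k+1$.

No stationarity or Markov property is required, and $Z$ may be far from Gaussian. A Matérn process of index $\nu>k$, $\nu\ne k+1$, satisfies A2 and A3 with $H=\min(\nu-k,1)$. The $k$-fold integrated Brownian motion with independent standard Gaussian initial values satisfies them with $H=1/2$. A polynomial baseline of degree $k+1$ with nondegenerate Gaussian coefficients satisfies them with $H=1$.

## 4 Estimation procedure

### 4.1 Time and frequency scales

Put $w_j=k-j+H$. For $\xi\in\mathbb R^{k+1}$ and $N,T\ge1$ define

$$\rho(\xi)=\max\Big(1,\max_j|\xi_j|^{1/w_j}\Big),\qquad M(N,T)=\min(N,T)\prod_{j=0}^k\min(N,T^{w_j}). \tag{6}$$

Informally, $G^{(j)}$ departs from its Taylor expansion by about $h^{w_j}$ in time $h$. A wave $e^{i\xi\cdot J_tG}$ therefore loses its phase after a time $1/\rho(\xi)$, and integration in $t$ divides its mean square by $\rho(\xi)$. Among the waves of frequency at most $N$, about $M(N,T)$ directions retain a fraction $1/T$ of their mean square. We shall estimate those directions only.

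### 4.2 Identifiability

The function $F$ is not identifiable. One may add to it the total time derivative of any smooth function of $(t,x,\dots,x^{(k-1)})$ vanishing at $t=0$ and $t=1$. Such terms are null Lagrangians of the calculus of variations, and they play the role of the space $\mathcal N$ of Mas and Pumo.

Let $\mathcal M_j$ be the closure in $L^2(P_X)$ of the functionals $m_F$, where $F$ is continuous, has polynomial growth and depends only on $(t,z_0,\dots,z_j)$.

**Theorem 1.** *Let $k\ge1$. Assume A1 and suppose that $\mathcal H$ contains all polynomials. Let $F$ be continuous with polynomial growth on $[0,1]\times\mathbb R^{k+1}$. Then $m_F\in\mathcal M_{k-1}$ if and only if $F$ is affine in $z_k$.*

In particular, the distribution $\partial^2F/\partial z_k^2$ is identifiable. When it is not zero, every fitted integral model of lower order has a prediction error bounded away from zero, whatever the sample size.

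## 5 Definition of the estimates

Fix $k$, $H$ and $s$. For a real number $n\ge2$, the *levels* are the numbers $N\in\{1,2,4,\dots\}$ with $N^{2s}\le n$. For each level let $T_N\ge1$ be the unique solution of

$$\frac{N^{-2s}}{T_N}=\frac{M(N,T_N)}{n}. \tag{7}$$

We keep the frequencies in

$$\Omega_N=\{\omega=(\tau,\xi)\in\mathbb Z\times\mathbb Z^{k+1}:\ N/2<|\omega|\le N,\ \rho(\xi)\le T_N\},$$

with $\omega=0$ added to $\Omega_1$.

Since the curves are unbounded, we group them by size. For $L=1,2,\dots$ let $S_L=\{x:L-1\le\|x\|<L\}$ and $n_L=ne^{-\sqrt L}$. If $n_L\ge2$, define

$$\varphi_\omega(x)=\int_0^1e^{i(\tau t+\xi\cdot J_tx/L)}dt,\qquad K_L(x,x')=\sum_NT_N\sum_{\omega\in\Omega_N}\varphi_\omega(x)\overline{\varphi_\omega(x')},$$

where the levels, $T_N$ and $\Omega_N$ are computed with $n_L$ in place of $n$. The kernel is real because $\Omega_N=-\Omega_N$.

**Definition 2.** Let $L$ be such that $X_{n+1}\in S_L$. If $n_L<2$, put $\widehat y_{n+1}=0$. Otherwise let $I=\{i\le n+1:X_i\in S_L\}$, $\mathbf K=(K_L(X_i,X_j))_{i,j\in I}$ and $\Pi=\mathbf K(\mathbf K+|I|\,\mathrm{Id})^{-1}$. The predictor is

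$$\widehat y_{n+1}=(1-\Pi_{n+1,n+1})\sum_{i\in I,\ i\le n}\Pi_{n+1,i}\,y_i.$$

This is ridge regression with the leverage correction of Forster and Warmuth (2002); see also Mourtada, Vaškevičius and Zhivotovskiy (2022).

**Definition 3.** Suppose that the curves lie in $C^{\bar k}$. Consider all triples $(k',H',s')$ such that $k'\le\bar k$, and $H'\in(0,1]$ and $s'\in(0,\log n]$ are multiples of $1/\lceil\log n\rceil$. For each triple, compute the rule of Definition 2 from the first $\lfloor n/2\rfloor$ observations and truncate it to $[-B,B]$, where $B=\exp\sqrt{\log n}$. The *adaptive predictor* is the rule with the smallest squared error on the remaining observations.

## 6 Main results and comments

The last assumption concerns the regression function.

**A4:** $F\in\mathcal F=\mathcal F_k(s,q,R)$, where $s>0$, $q\ge0$ and $R>0$.

Recall the exponent $a\in(0,1)$ from (3). We call $s$ *critical* if the minimizer in (3) is not unique, and we set

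$$r_n=n^{-a}\log n\quad\text{if $s$ is critical},\qquad r_n=n^{-a}\quad\text{otherwise}.$$

**Theorem 4.** *Assume A1–A4.*

*(i) The predictor of Definition 2 satisfies*
$$\sup_{F\in\mathcal F}\mathbb E(\widehat y_{n+1}-y^*_{n+1})^2=O(r_n).$$

*(ii) Suppose also that $\varepsilon$ is $N(0,\sigma^2)$ with $\sigma>0$ and independent of $X$, and that $\mathbb P(Z\in\mathcal H)>0$. Then*
$$\liminf_{n\to\infty}\ r_n^{-1}\inf_{\widetilde y}\sup_{F\in\mathcal F}\mathbb E(\widetilde y-y^*_{n+1})^2>0.$$
*The infimum is over all predictors, including those which use the law of $X$.*

*(iii) If $X\in C^{\bar k}$ with $\bar k\ge k$, the adaptive predictor also satisfies the bound in (i).*

**Remark 5.** The lower bound holds for each fixed law of $X$ satisfying its conditions, in particular when $Z=0$. By (iii), offering unnecessary derivatives to the adaptive predictor does not change its rate.

**Corollary 6.** *The minimum in (3) is attained in $\{1,H,1+H,\dots,k+H\}$. The critical values are*

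$$s_0=\frac{k+1}{2H}\quad(\text{only if }H<1),\qquad s_i=\frac{k+1-i}{2+2iH+i(i-1)}\quad(1\le i\le k).$$

*If $s$ exceeds all of them, then*

$$a=\frac{2s+1/H}{2s+1/H+k+2}.$$

The last expression is the exponent of Stone (1982) in dimension $k+2$, with smoothness raised from $s$ to $s+1/(2H)$. In this range rougher curves give faster rates. Below the largest critical value, that expression is too optimistic.

The next result shows what remains without a Gaussian component.

**Proposition 7.** *Assume A4 with $s\ne(k+1)/2$, and suppose only that $X\in C^k$ and $\mathbb Ee^{c\|X\|}<\infty$ for some $c>0$. A predictor depending only on $k$ and $s$ has error $O(n^{-a^\circ})$ uniformly on $\mathcal F$, where*

$$a^\circ=\min\Big(\frac{2s+1}{2s+k+3},\ \frac{2s}{2s+k+1}\Big).$$

*For some such $X$, with Gaussian noise, this order cannot be improved.*

**Remark 8.** For Theorem 4 it is enough that A3 hold for the restriction of $G$ to each interval of a finite partition of $[0,1]$. Indeed A3 serves only to prove (10) below, where the time integral can be split. This covers periodic stationary Gaussian processes with eigenvalues of order $j^{-2\nu-1}$, for $\nu>k$, $\nu\ne k+1$.

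## 7 An application to the first derivative

Take $k=1$, as in (1), with Gaussian noise and a Matérn process $X$ of index $\nu$. Theorem 4 gives the following minimax rates.

| Curves | Smoothness of $F$ | Minimax rate |
|---|---|---|
| $\nu=3/2$ | $s>2$ | $n^{-(2s+2)/(2s+5)}$ |
| | $s=2$ | $n^{-2/3}\log n$ |
| | $1/3<s<2$ | $n^{-(4s+2)/(4s+7)}$ |
| | $s=1/3$ | $n^{-2/5}\log n$ |
| | $s<1/3$ | $n^{-(3s+1)/(3s+4)}$ |
| $\nu>2$ | $s>1/4$ | $n^{-(2s+1)/(2s+4)}$ |
| | $s=1/4$ | $n^{-1/3}\log n$ |
| | $s<1/4$ | $n^{-(4s+1)/(4s+5)}$ |

For the same curves, the model without derivative has $k=0$, $H=1$ and rate $n^{-(2s+1)/(2s+3)}$. Thus for $\nu=3/2$ and $s=2$, allowing an arbitrary nonlinear effect of $X'$ changes the rate only from $n^{-5/7}$ to $n^{-2/3}\log n$. Ordinary regression in three variables has rate $n^{-4/7}$. By Theorem 1, omitting such an effect when it is present leaves an error that does not tend to zero.

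## 8 Proofs

The letters $c$ and $C$ denote positive constants. They may depend on the fixed parameters and on the law of $X$, but not on $n$, $N$, $L$ or $F$.

### 8.1 Preliminary facts

**Fact 1:** Under A1, Fernique's theorem gives $\mathbb P(\|X\|\ge\lambda)\le Ce^{-c\lambda}$.

**Fact 2:** Multiplication by a function whose derivatives of order at most $\lfloor s\rfloor+1$ are bounded by $A$ multiplies $\|\cdot\|_s$ by at most $CA$. A $2\pi$-periodic $f$ lies within uniform distance $C\|f\|_sN^{-s}$ of its de la Vallée Poussin sum of degree at most $N$ (Nikol'skii (1975)). Hence its Fourier coefficients satisfy $\sum_{|\omega|>N}|\theta_\omega|^2\le C\|f\|_s^2N^{-2s}$.

**Fact 3:** Consider a Gaussian linear model with Fisher information matrix $\mathcal I$. Give the coordinates of $\theta$ independent priors with density $\cos^2(\pi x/2)$ on $[-1,1]$. The van Trees inequality states that every square integrable estimator satisfies

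$$\mathbb E(\widehat\theta-\theta)(\widehat\theta-\theta)^\top\succeq(\mathcal I+\pi^2\mathrm{Id})^{-1};$$

see Van Trees (1968) and Gill and Levit (1995).

**Proof of Theorem 1.** Suppose that $F=F_0+F_1z_k$, where $F_0$ and $F_1$ do not depend on $z_k$. By dominated convergence we may take $F_1$ smooth with compact support. Let $\Phi$ be its primitive in $z_{k-1}$ vanishing at $z_{k-1}=0$. Along a curve,

$$F_1z_k=\frac{d}{dt}\Phi-\partial_t\Phi-\sum_{j\le k-2}z_{j+1}\partial_j\Phi,$$

where $\partial_j=\partial/\partial z_j$. The last two terms do not involve $z_k$. The first integrates to two boundary values of $\Phi$. These are bounded limits of $\int g(t)\Phi\,dt$, with $g$ concentrating at an endpoint. Hence $m_F\in\mathcal M_{k-1}$.

Conversely, let $m_{F_l}\to m_F$ in $L^2(P_X)$, where no $F_l$ depends on $z_k$. Conditioning on $Z$ and passing to a subsequence, we find $x_0\in C^k$ such that $m_{F_l}(G+x_0)\to m_F(G+x_0)$ in $L^2$. Fix a polynomial $p$. For polynomials $g_1,g_2$ put

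$$\mathcal B_F(g_1,g_2)=\partial_\alpha\partial_\beta\,\mathbb E\,m_F(G+x_0+p+\alpha g_1+\beta g_2)\big|_{\alpha=\beta=0}.$$

By (5), this is the scalar product of $m_F(G+x_0)$ with a fixed square integrable variable. So $\mathcal B_{F_l}(g_1,g_2)\to\mathcal B_F(g_1,g_2)$.

The covariance of $J_tG$ is continuous in $t$, and nondegenerate by (4). Thus $\bar F(t,z)=\mathbb EF(t,J_t(G+x_0)+z)$ is smooth in $z$, with jointly continuous derivatives, and

$$\mathcal B_F(g_1,g_2)=\sum_{i,j\le k}\int_0^1\partial_i\partial_j\bar F(t,J_tp)\,g_1^{(i)}(t)g_2^{(j)}(t)\,dt.$$

Regard $\mathcal B_F$ as a linear form on polynomials in two variables, and apply it to $g(t)(t-t')^{2k}$. All derivatives of this polynomial of total order less than $2k$ vanish on the diagonal. So $\mathcal B_{F_l}$ gives zero, and in the limit

$$(-1)^k(2k)!\int_0^1\partial_k^2\bar F(t,J_tp)\,g(t)\,dt=0.$$

Since the polynomials $g$ and $p$ are arbitrary, $\partial_k^2\bar F=0$. Convolution with a Gaussian density is injective on tempered distributions. Hence $\partial_k^2F(t,\cdot)=0$ for every $t$, and $F$ is affine in $z_k$. ∎

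The next two Propositions serve for both bounds. Their Fourier method goes back to local nondeterminism (Berman (1973)). Smoothing by integration along rough paths is studied by Catellier and Gubinelli (2016), and along straight lines it is the classical gain of the X-ray transform (Natterer (1986)). Here we need an estimate for the whole jet, uniform over translations of the curve.

Let $\mu$ be a measure on $\mathbb R^{k+1}$ giving mass at most $\kappa$ to every unit cube. Put

$$V=V(t,\xi;t',\eta)=\operatorname{Var}(\xi\cdot J_tG-\eta\cdot J_{t'}G).$$

**Proposition 9.** *Under A3, for all $t$ and $\xi$,*

$$\int_0^1\!\!\int\rho(\eta)e^{-V/2}\,\mu(d\eta)\,dt'\le C\kappa.$$

**Proof.** Put $h=t-t'$ and

$$p_i(h)=\sum_{j\le\min(i,k)}\xi_j\frac{h^{i-j}}{(i-j)!}\quad(0\le i\le k+1),\qquad p=(p_0,\dots,p_k).$$

Apply (4) to the functions $r\mapsto(r-t')^i/i!$, whose $\mathcal H$-norms are bounded uniformly in $t'$. This gives

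$$V\ge c|\eta-p(h)|^2+c\,p_{k+1}(h)^2. \tag{8}$$

Let $V_0(h)=\inf_\eta V$. Then $V\ge V_0(h)/2+c|\eta-p(h)|^2$. Since $\rho(\eta)\le C\rho(p)\rho(\eta-p)$, integration in $\eta$ reduces the claim to

$$\int_{t-1}^{t}\rho(p(h))\,e^{-V_0(h)/4}\,dh\le C. \tag{9}$$

*Case $H=1$.* Write $Q=p_{k+1}$. Then $V_0\ge cQ^2$ by (8), and $p_i=Q^{(w_i)}$. Hence

$$\rho(p)\le1+\sum_{l=1}^{k+1}|Q^{(l)}|^{1/l}.$$

For $\lambda\ge1$, the set $\{h\in[-1,1]:|Q(h)|\le\lambda\}$ is a union of a bounded number of intervals. On such an interval, of length $\delta$, Markov's inequality for polynomials gives $|Q^{(l)}|\le C\lambda\delta^{-l}$. So the integral of $\rho(p)$ over this set is at most $C\lambda$. The left side of (9) is then at most $C\sum_{\lambda=1}^\infty\lambda e^{-c(\lambda-1)^2}$.

*Case $H<1$.* Let $\chi_j$ be smooth, supported in $(-1,1)$ and equal to $r^j/j!$ near 0. The function $g(r)=|h|^j\chi_j((r-t)/|h|)$ satisfies $\xi\cdot J_tg=\xi_j$ and $J_{t'}g=0$. The inclusion in A3 is continuous by the closed graph theorem, so scaling gives $\|g\|_{\mathcal H}\le C|h|^{-w_j}$. With $\lambda=|h|\rho(\xi)$, (4) yields

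$$V_0(h)\ge c\max_j\xi_j^2|h|^{2w_j}\ge c(\lambda^{2H}-1).$$

Also $|p_i(h)|\le C\rho(\xi)^{w_i}(1+\lambda)^k$ for $i\le k$, so that $\rho(p(h))\le C\rho(\xi)(1+\lambda)^{k/H}$. Changing the variable from $h$ to $\lambda$ proves (9). ∎

For $\alpha\in L^1(dt\otimes\mu)$ write

$$U(t,z)=\int\alpha(t,\xi)e^{i\xi\cdot z}\mu(d\xi),\qquad [U]^2=\kappa\int_0^1\!\!\int\frac{|\alpha(t,\xi)|^2}{\rho(\xi)}\,\mu(d\xi)\,dt.$$

**Proposition 10.** *Under A1–A3, for all $x\in C^k$ and $\lambda\ge0$,*

$$\mathbb E|m_U(G+x)|^2\le C[U]^2, \tag{10}$$

$$\mathbb E\big[|m_U(X)|^2\mathbf 1_{\|X\|\ge\lambda}\big]\le Ce^{-c\lambda}[U]^2. \tag{11}$$

*The second bound also holds with $G$ in place of $X$.*

**Proof.** Expand the square. The shift $x$ contributes factors of modulus one, so the left side of (10) is at most the integral of $|\alpha(t,\xi)||\alpha(t',\eta)|e^{-V/2}$. Now

$$2|\alpha(t,\xi)||\alpha(t',\eta)|\le|\alpha(t,\xi)|^2\frac{\rho(\eta)}{\rho(\xi)}+|\alpha(t',\eta)|^2\frac{\rho(\xi)}{\rho(\eta)}.$$

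Symmetry and Proposition 9 give (10).

For (11), consider at each generation $i\ge0$ the linear forms

$$x\mapsto\pm2^{iH/2}\big(x^{(k)}((l+1)2^{-i})-x^{(k)}(l2^{-i})\big),\qquad 0\le l<2^i.$$

Add the forms $\pm x^{(j)}(0)$, $j\le k$, to generation 0. Dyadic expansion of $t$ shows that $\|x\|\le C\sup_\ell\ell(x)$, the supremum being over these forms. By A2, a form of generation $i$ has $\operatorname{Var}\ell(G)\le C2^{-iH}$.

By (5), weighting by $e^{\beta\ell(G)}$ amounts to a translation of $G$. As (10) is uniform over translations, for $\beta>0$ we get

$$\mathbb E\big[|m_U(G+x)|^2\mathbf 1_{\ell(G)\ge c\lambda}\big]\le C\exp\big(-c\beta\lambda+C\beta^22^{-iH}\big)[U]^2.$$

Optimize in $\beta$ and sum over the forms. For $\lambda\ge1$ this gives

$$\mathbb E\big[|m_U(G+x)|^2\mathbf 1_{\|G\|\ge\lambda}\big]\le C\sum_i2^ie^{-c\lambda^22^{iH}}[U]^2\le Ce^{-c\lambda^2}[U]^2.$$

For $\lambda<1$ the final bound follows from (10). Finally, $\|X\|\ge\lambda$ implies $\|G\|\ge\lambda/2$ or $\|Z\|\ge\lambda/2$. Conditioning on $Z$ gives (11). ∎

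### 8.2 Outline of the proof of Theorem 4

Each level contributes $N^{-2s}/T_N$ to the risk, and Lemma 11 adds up these contributions. Lemmas 12 to 14 give the upper bound. The lower bound uses small bumps aligned with the Taylor expansion of the curve. Lemma 15 bounds the norm of their Gram matrix, over all levels at once, and Lemma 16 bounds its trace from below. Fact 3 then applies.

### 8.3 Proof of the main Theorem

**Proof of Corollary 6.** The function $D$ is concave, bounded and piecewise affine, with $D(0)=0$ and breakpoints $1,H,1+H,\dots,k+H$. The minimizers in (3) are the zeros of the nonnegative convex function $(1/a-1)(1+2su)-D(u)$. They form either one breakpoint or the segment between two consecutive breakpoints.

By concavity, a segment on which $D(u)=\alpha+\beta u$ consists of minimizers exactly when $\beta=2s\alpha$. On $[H,1]$ we have $\alpha=H$ and $\beta=k+1$. On the segment ending at $i+H$, for $1\le i\le k$, we have $\alpha=1+iH+i(i-1)/2$ and $\beta=k+1-i$. This gives the critical values. Above all of them, $D(u)/(1+2su)$ decreases for $u\ge H$, so the minimizer is $u=H$. ∎

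**Lemma 11.** *For real $n\ge2$ we have $\sum_NN^{-2s}/T_N\le Cr_n$, and consecutive levels satisfy $T_{2N}\le2^{-c}T_N$. For large $n$,*

$$\sum_{N:\ N\ge T_N^H}N^{-2s}/T_N\ge cr_n.$$

**Proof.** Write $N=n^x$ and $T_N=n^y$. Equation (7) becomes

$$2sx+y+\min(x,y)+\sum_j\min(x,w_jy)=1.$$

It defines a strictly decreasing, piecewise affine function $y(x)$ on $[0,1/(2s)]$, with finitely many pieces and independent of $n$. This gives the bound on $T_{2N}$.

The ratio $u=x/y$ increases from 0 to $\infty$, and

$$N^{-2s}/T_N=n^{-(2sx+y)},\qquad 2sx+y=\frac{1+2su}{1+2su+D(u)}.$$

So the piecewise affine function $2sx+y(x)$ has minimum $a$. Its set of minimizers lies in $(0,1/(2s))$. This set is an interval of positive length if $s$ is critical, and a point otherwise. The function exceeds $a$ by an amount comparable to the distance to this set.

The levels form a grid in $x$ of mesh $\log2/\log n$. Summing geometric series shows that the whole sum has order $r_n$. For large $n$, so does the part to the right of the smallest minimizer. There $u\ge H$, that is, $N\ge T_N^H$. ∎

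In the next three Lemmas, $L$ is fixed with $n_L\ge2$, and the levels are those of $n_L$. Multiply $F(t,Lz)$ by a fixed smooth function equal to 1 on $[-1,1]^{k+2}$ and supported in $(-2,2)^{k+2}$. Let $F_L$ be the $2\pi$-periodic extension of the product, with Fourier coefficients $\theta_\omega$. Fact 2 gives $\|F_L\|_s\le CL^C$. On $S_L$ we have $m_F(x)=\int_0^1F_L(t,J_tx/L)\,dt$. Put

$$g_L=\sum_N\sum_{\omega\in\Omega_N}\theta_\omega\varphi_\omega,\qquad A_L=\sum_N T_N^{-1}\sum_{\omega\in\Omega_N}|\theta_\omega|^2.$$

By Fact 2 and Lemma 11, $A_L\le CL^Cr_{n_L}$. We define $I$, $\mathbf K$ and $\Pi$ as in Definition 2 for this $L$, whether or not $n+1\in I$.

**Lemma 12.** *We have*

$$\mathbb E\big[(\widehat y_{n+1}-y_{n+1}^*)^2\mathbf 1_{X_{n+1}\in S_L}\big]\le\int_{S_L}(g_L-m_F)^2dP_X+P_X(S_L)A_L+\frac{CL^{4q}}n\,\mathbb E\operatorname{tr}\Pi.$$

**Proof.** We follow the leave-one-out argument of Forster and Warmuth. For $i\in I$ let $\widetilde y_i=(1-\Pi_{ii})\sum_{j\in I,\,j\ne i}\Pi_{ij}y_j$. Then

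$$y_i-\widetilde y_i=(1-\Pi_{ii})\big(y_i-(\Pi y)_i\big)+\Pi_{ii}(2-\Pi_{ii})y_i.$$

Since $0\le\Pi_{ii}\le1$, convexity gives $(y_i-\widetilde y_i)^2\le(y_i-(\Pi y)_i)^2+4\Pi_{ii}y_i^2$.

The vector $\Pi y$ is the ridge fit on the $\varphi_\omega$, with penalty $|I|/T_N$ on the squared coefficients of level $N$. Comparing it with $g_L$ gives

$$\sum_{i\in I}(y_i-\widetilde y_i)^2\le\sum_{i\in I}(y_i-g_L(X_i))^2+|I|A_L+4\sum_{i\in I}\Pi_{ii}y_i^2.$$

Take expectations given the curves. The noise variances cancel from the first two sums, because $\widetilde y_i$ does not use $y_i$. In the last sum, $\mathbb E(y_i^2|X_i)\le CL^{4q}$. Integrate over the curves, divide by $n+1$ and use exchangeability. ∎

**Lemma 13.** *For every configuration of the curves, $\operatorname{tr}\Pi\le Cn_Lr_{n_L}$.*

**Proof.** We may suppose $I$ nonempty. Split $\mathbf K=\sum_N\mathbf K_N$ by level. Since $0\preceq\mathbf K_N\preceq\mathbf K$,

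$$\operatorname{tr}\Pi\le\sum_N\operatorname{tr}\big[\mathbf K_N(\mathbf K_N+|I|\,\mathrm{Id})^{-1}\big]\le\sum_N\min\Big(\#\Omega_N,\frac{\operatorname{tr}\mathbf K_N}{|I|}\Big).$$

The number of values of $\xi$ occurring in $\Omega_N$ is at most $Q_N=C\prod_j\min(N,T_N^{w_j})$. Hence $\#\Omega_N\le3NQ_N$. For each $\xi$ and each curve $x$, Parseval's identity in time gives $\sum_\tau|\varphi_{(\tau,\xi)}(x)|^2=2\pi$. Hence $\operatorname{tr}\mathbf K_N\le2\pi|I|T_NQ_N$.

The term of level $N$ is therefore at most $CM(N,T_N)$. Conclude by (7) and Lemma 11. ∎

**Lemma 14.** *We have $\int_{S_L}(g_L-m_F)^2dP_X\le CL^Ce^{-cL}r_{n_L}$.*

**Proof.** Let $\mu$ be the counting measure on $L^{-1}\mathbb Z^{k+1}$. We may take $\kappa=(L+1)^{k+1}$, and $\rho(\xi/L)\ge L^{-1/H}\rho(\xi)$.

Remove the kept Fourier terms from $F_L$. The Fejér means of the remainder converge uniformly, and their coefficients are bounded in modulus by $|\theta_\omega|$. Apply (11) with $\lambda=L-1$ to these means, evaluated at $(t,z/L)$, and pass to the limit. The integral is at most

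$$CL^Ce^{-cL}\sum_{\omega\notin\bigcup_N\Omega_N}\frac{|\theta_\omega|^2}{\rho(\xi)}.$$

The omitted frequencies of level $N$ have $\rho(\xi)>T_N$, so they contribute at most $CL^CN^{-2s}/T_N$ to the sum. Those beyond the last level contribute at most $CL^C/n_L$. Lemma 11 completes the proof. ∎

**Proof of Theorem 4 (i).** We have $r_{n_L}\le e^{a\sqrt L}r_n$. By Fact 1 and Lemmas 12 to 14, a set $S_L$ with $n_L\ge2$ contributes at most

$$CL^C\big(e^{-cL+a\sqrt L}+e^{-(1-a)\sqrt L}\big)r_n$$

to the risk. If $n_L<2$, it contributes at most $CL^{4q}e^{-cL}\le CL^{4q}e^{-cL+\sqrt L}/n$. Since $a<1$, the sum over $L$ is $O(r_n)$. ∎

We turn to the lower bound. The levels are now those of $n$, and we use only those with $N\ge T_N^H$. Fix one, write $T=T_N$ and $M=M(N,T)$, and put

$$b=\min(N,T),\qquad b_j=\min(N,T^{w_j}),\qquad\mathbf b=\operatorname{diag}(b_0,\dots,b_k).$$

Thus $b_k=T^H$ and $M=b\prod_jb_j$. For $0\le i<\lfloor b\rfloor$, let $h_i(t)=i/b-t$ if $N\ge T$, and $h_i(t)=0$ if $N<T$. In both cases $|h_i|\le1/T$ on $[i/b,(i+1)/b]$.

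Choose a smooth $\chi\ge0$, supported in $(0,1)$ and equal to 1 on $[1/4,3/4]$, and an integer $d\ge1/H$. For $v\in\mathbb R^{k+1}$ define

$$\Psi(z)=\chi^{(d)}(z_k)\prod_{j<k}\chi(z_j),\qquad f_{i,v}(t,z)=\chi(bt-i)\,\Psi(\mathbf bE_{h_i(t)}z-v).$$

When $v$ ranges over a translate of $\mathbb Z^{k+1}$, these bumps have disjoint supports. Their squared $L^2$ norm is a constant multiple of $1/M$. From now on $\mu$ is Lebesgue measure, and a hat on a function denotes its Fourier transform in $z$.

**Lemma 15.** *For each level let $g_N=\sum_{i,v}\theta_{N,i,v}f_{i,v}$ be a finite sum, with $v$ in a translate of $\mathbb Z^{k+1}$ that may depend on $N$. Then*

$$\Big[\sum_NN^{-s}g_N\Big]^2\le\frac Cn\sum_{N,i,v}\theta_{N,i,v}^2.$$

*In particular, $[f_{i,v}]^2\le C/(TM)$.*

**Proof.** Fix $N$, $i$ and $t\in[i/b,(i+1)/b]$, and put $h=h_i(t)$. Write $g_N(t,z)=g^0(E_hz)$. Then $\widehat g_N(t,\xi)=\widehat{g^0}(\eta)$, where $\eta=E_{-h}^\top\xi$. If $\rho=\rho(\xi)\le T$, then

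$$|\eta_k|\le\sum_j\frac{\rho^{w_j}T^{-(k-j)}}{(k-j)!}\le e\rho^H.$$

In that case $1\le(T/\rho)^H\le eb_k/|\eta_k|$. So in every case $T^2/\rho^2\le1+(eb_k/|\eta_k|)^{2d}$.

Let $g^1$ be obtained from $g^0$ by replacing $\chi^{(d)}$ with $\chi$. Then $g^0=b_k^{-d}\partial_k^dg^1$, so $|\widehat{g^0}|(b_k/|\eta_k|)^d=|\widehat{g^1}|$. Plancherel's identity and the disjointness of the supports give

$$\iint|\widehat g_N|^2\Big(1+\frac{T_N^2}{\rho^2}\Big)d\xi\,dt\le\frac C{M(N,T_N)}\sum_{i,v}\theta_{N,i,v}^2. \tag{12}$$

By Lemma 11 the $T_N$ decrease geometrically. Hence $\sum_N(\rho/T_N+T_N/\rho)^{-1}\le C$, uniformly in $\rho$. The Cauchy–Schwarz inequality then gives

$$\frac1\rho\Big|\sum_NN^{-s}\widehat g_N\Big|^2\le C\sum_N\frac{N^{-2s}}{T_N}|\widehat g_N|^2\Big(1+\frac{T_N^2}{\rho^2}\Big).$$

Integrate, and use (12) and (7). ∎

**Lemma 16.** *Suppose that $\mathbb P(Z\in\mathcal H)>0$. For each level there is a finite family of bumps, with $v$ in one translate of $\mathbb Z^{k+1}$, such that*

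$$\sum_{i,v}\mathbb E\,m_{f_{i,v}}(X)^2\ge c/T.$$

*Their supports lie in a compact set independent of $n$ and $N$.*

**Proof.** *Step 1: averaging over $v$.* Fix $i$ and put $Y_t=\mathbf bE_{h_i(t)}J_tG$. We claim that $\mathbb E|Y_t-Y_{t'}|^2\le C$ whenever $t,t'\in[i/b,(i+1)/b]$ and $|t-t'|\le1/T$.

If $N\ge T$, Taylor's formula and A2 show that $(E_{h_i(t)}J_tG)_j$ is within $CT^{-w_j}$ of $G^{(j)}(i/b)$ in $L^2$, and $b_j\le T^{w_j}$. If $N<T$, the increment of $G^{(j)}$ is $O(1/T)$ in $L^2$ for $j<k$, and $b_j<T$. For $j=k$ it is $O(T^{-H})$, and $b_k=T^H$. This proves the claim.

By Plancherel's identity in $v$, the integral $\int\mathbb E\,m_{f_{i,v}}(G)^2dv$ is a positive constant times

$$\int|\widehat\Psi(\zeta)|^2\iint\chi(bt-i)\chi(bt'-i)\,e^{-\frac12\operatorname{Var}(\zeta\cdot(Y_t-Y_{t'}))}\,dt\,dt'\,d\zeta.$$

The integrand is nonnegative. Restricting it to $|t-t'|\le1/T$ gives the lower bound $c/(bT)$, by the claim and because $b\le T$. Sum over $i$. By averaging, there is a translate of $\mathbb Z^{k+1}$ over which

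$$\sum_{i,v}\mathbb E\,m_{f_{i,v}}(G)^2\ge c/T. \tag{13}$$

*Step 2: truncation.* On the support of $f_{i,v}$ we have $|E_{h_i(t)}z-\mathbf b^{-1}v|\le1$. Hence

$$(|\mathbf b^{-1}v|-1)/e\le|z|\le e(|\mathbf b^{-1}v|+1).$$

By (11) and Lemma 15, $\mathbb E\,m_{f_{i,v}}(G)^2\le Ce^{-c|\mathbf b^{-1}v|}/(TM)$. At most $CM$ pairs $(i,v)$ have $\mathbf b^{-1}v$ in a given unit cube. So the terms with $|\mathbf b^{-1}v|>\Lambda$ add up to at most $Ce^{-c\Lambda}/T$.

For a large constant $\Lambda$, we may discard these terms and retain (13) with a smaller $c$. At most $CM$ bumps remain, and their supports lie in a fixed compact set.

*Step 3: adding $Z$.* Let $W(x)=\sum_{i,v}\mathbb E\,m_{f_{i,v}}(G+x)^2$, summed over the remaining bumps. Then $W(0)\ge c/T$. By (10) and Lemma 15, $W(x)\le C/T$ for all $x$. For $x\in\mathcal H$, formula (5) and the Cauchy–Schwarz inequality give

$$W(0)^2\le e^{\|x\|_{\mathcal H}^2}W(x)W(-x).$$

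Thus $W(x)\ge ce^{-\|x\|_{\mathcal H}^2}/T$. Integrate with respect to the law of $Z$. ∎

**Proof of Theorem 4 (ii).** Take the bumps of Lemma 16, let every coefficient $\theta_{N,i,v}$ lie in $[-1,1]$, and put $F_\theta=\delta\sum_NN^{-s}g_N$.

Within a level the supports are disjoint and lie in a fixed compact set. Since $b\le N$ and $b_j\le N$, the derivatives of $g_N$ of order $l$ are bounded by $C_lN^l$. For $l=\lfloor s\rfloor+1$ it follows that

$$\|\Delta_h^lF_\theta\|_\infty\le C\delta\sum_NN^{-s}\min(1,N|h|)^l\le C\delta|h|^s.$$

Also $\|F_\theta\|_\infty\le C\delta$. By Fact 2, $F_\theta\in\mathcal F$ for a small constant $\delta>0$.

Define the matrix $\Sigma$ by $\theta^\top\Sigma\theta=\mathbb E\,m_{F_\theta}(X)^2$. Proposition 10 and Lemma 15 give $\Sigma\preceq(C/n)\,\mathrm{Id}$. Lemmas 16 and 11 give

$$\operatorname{tr}\Sigma\ge c\sum_{N:\ N\ge T_N^H}N^{-2s}/T_N\ge cr_n.$$

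The Fisher information for $\theta$ is $n\Sigma/\sigma^2\preceq C\,\mathrm{Id}$.

Consider a prediction rule with finite maximal risk. Projecting it in $L^2(P_X)$ onto the span of the $m_{F_\theta}$ does not increase its loss. The projection equals $m_{F_{\widehat\theta}}$ for a square integrable $\widehat\theta$ in the range of $\Sigma$. Under the prior of Fact 3, its risk is

$$\mathbb E(\widehat\theta-\theta)^\top\Sigma(\widehat\theta-\theta)\ge c\operatorname{tr}\Sigma\ge cr_n.\qquad∎$$

**Proof of Theorem 4 (iii).** For large $n$ the grid contains a triple $(k,H',s')$ with $H'-H$ and $s'-s$ in $[0,1/\log n]$. Its levels are among those of $(k,H,s)$.

For $N\le n^{1/(2s)}$ and $T\le n$, this change of parameters alters $N^{2s}$ and $M(N,T)$ by bounded factors. As $M$ is nondecreasing in $T$, it also alters $T_N$ by a bounded factor. A frequency omitted at level $N$ still has $\rho(\xi)\ge cT_N$, since $H'\ge H$. The last level still has $N^{-2s}\le C/n_L$. So the proof of (i) applies to this rule and gives risk $O(r_n)$.

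Write $m=m_F$. By Fact 1 and the polynomial growth of $F$, $\mathbb E[m(X)^2\mathbf 1_{|m(X)|>B}]\le C/n$. The truncated rule, which we call $f_*$, therefore also has risk $O(r_n)$.

Condition on the first half of the sample. For each truncated rule $f_j$ put $d_j=\int(f_j-m)^2dP_X$. Let $\Delta_j$ be the average of $(y-f_j(X))^2-(y-f_*(X))^2$ over the second half. Its mean is $d_j-d_*$. The summand equals $(f_*-f_j)(2y-f_j-f_*)$, so

$$\operatorname{Var}\Delta_j\le CB^2(d_j+d_*+1/n)/n.$$

There are $O(\log^3n)$ rules. Hence

$$\Xi=\sum_j\frac{(\Delta_j-d_j+d_*)^2}{d_j+d_*+1/n}\qquad\text{satisfies}\qquad\mathbb E\,\Xi\le\frac{CB^2\log^3n}{n}=o(r_n).$$

The selected index $j$ has $\Delta_j\le0$. Thus $d_j-d_*\le\sqrt{\Xi\,(d_j+d_*+1/n)}$, which implies $d_j\le3d_*+\Xi+1/n$. Take expectations. ∎

**Proof of Proposition 7.** Modify Definition 2 as follows. Replace $M(N,T)$ by $\min(N,T)N^{k+1}$, use the levels with $N^{2s+k+1}\le n$, and drop the condition $\rho(\xi)\le T_N$. Then (7) gives

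$$N^{-2s}/T_N=\min\big(N^{k+2}/n,\ N^{(k+1)/2-s}/\sqrt n\big).$$

The sum over the levels is $O(n^{-a^\circ})$ when $s\ne(k+1)/2$.

Build $g_L$ from the de la Vallée Poussin sum of $F_L$ at the last level. Its coefficients are bounded in modulus by $|\theta_\omega|$, so $A_L\le CL^Cn_L^{-a^\circ}$. By Fact 2, $(g_L-m_F)^2\le CL^Cn_L^{-2s/(2s+k+1)}$ on $S_L$. Together with $P_X(S_L)\le Ce^{-cL}$, this replaces Lemma 14. Lemmas 12 and 13 use no assumption on the law of $X$, so the proof of Theorem 4 (i) gives the upper bound.

For $s>(k+1)/2$, the lower bound is Theorem 4 (ii) with $H=1$. For $s<(k+1)/2$, let $X$ be a polynomial of degree at most $k$, with $J_0X$ uniform on a cube. Take $F(t,z)=f(E_{-t}z)$, with $f$ compactly supported, multiplied by a smooth cutoff in $t$ equal to 1 on $[0,1]$. Then $m_F(X)=f(J_0X)$, and the lower bound of Stone (1982) in dimension $k+1$ applies. ∎

## References

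Berman S.M., 1973. Local nondeterminism and local times of Gaussian processes. *Indiana University Mathematics Journal*, **23**, 69–94.

Bogachev V.I., 1998. *Gaussian Measures*. American Mathematical Society.

Catellier R., Gubinelli M., 2016. Averaging along irregular curves and regularisation of ODEs. *Stochastic Processes and their Applications*, **126**, 2323–2366.

Ferraty F., Vieu P., 2006. *Nonparametric Functional Data Analysis*. Springer.

Forster J., Warmuth M.K., 2002. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, **64**, 76–102.

Gill R.D., Levit B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Hooker G., Shang H.L., 2022. Selecting the derivative of a functional covariate in scalar-on-function regression. *Statistics and Computing*, **32**. arXiv:2008.07859.

Mas A., 2012. Lower bound in regression for functional data by representation of small ball probabilities. *Electronic Journal of Statistics*, **6**, 1745–1778.

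Mas A., Pumo B., 2009. Functional linear regression with derivatives. *Journal of Nonparametric Statistics*, **21**, 19–40. arXiv:math/0610221.

McLean M.W., Hooker G., Staicu A.-M., Scheipl F., Ruppert D., 2014. Functional generalized additive models. *Journal of Computational and Graphical Statistics*, **23**, 249–269.

Mourtada J., Vaškevičius T., Zhivotovskiy N., 2022. Distribution-free robust linear regression. *Mathematical Statistics and Learning*, **4**. arXiv:2102.12919.

Müller H.-G., Wu Y., Yao F., 2013. Continuously additive models for nonlinear functional regression. *Biometrika*, **100**, 607–622.

Natterer F., 1986. *The Mathematics of Computerized Tomography*. Wiley.

Nikol'skii S.M., 1975. *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer.

Ramsay J.O., Silverman B.W., 2005. *Functional Data Analysis*, 2nd ed. Springer.

Rossi F., Villa-Vialaneix N., 2011. Consistency of functional learning methods based on derivatives. *Pattern Recognition Letters*, **32**. arXiv:1105.0204.

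Stone C.J., 1982. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, **10**, 1040–1053.

Van Trees H.L., 1968. *Detection, Estimation, and Modulation Theory, Part I*. Wiley.

Wang X., Ruppert D., 2015. Optimal prediction in an additive functional model. *Statistica Sinica*, **25**. arXiv:1301.4954.
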